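# Tight Domain Complexity for Causal Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Robust Optimization (CRO) seeks the classifier with the best worst-case risk by generating target domains that are plausible under a selection diagram and training on them. CRO is known to terminate. We study how many domains it needs, with lower bounds that hold however the domains are chosen.

For deterministic classifiers and any unconfounded diagram over $q$-valued variables, the number is $2^{\Theta(q^\gamma\log q)}$, where $\gamma$ is a maximum flow in the diagram. One shifted bit with $d$ binary parents already forces $2^{\Omega(2^d)}$ domains. For randomized classifiers and $m$ shifted variables, we introduce a second parameter, the fan number $\Phi$. There are tasks in which some classifier has worst-case risk at most 1%, while training on any $q^{m-\Phi-o(1)}$ domains gives worst-case risk at least 99%. A network code shows that this exponent is exact when the shifted variables share their stable parents. Finally, a gradient variant of CRO reaches accuracy $\delta$ with $O(q^m/\delta^2)$ domains, and this bound is optimal up to one logarithmic factor.

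## 1 Introduction

A predictor that has worked in many environments is more credible than one that has worked in few. Causal knowledge makes it possible to manufacture such environments. A selection diagram [3] records which mechanisms may change between the source domains and an unseen target. Together with the source data, it determines a set of plausible targets that can be simulated.

Jalaldoust, Bellot and Bareinboim [1] turn this into a learning method, CRO. Each round finds the plausible domain on which the current classifier does worst, adds it to a collection, and retrains by group distributionally robust optimization [4]. Their Theorem 3 shows that the loop terminates with a nearly minimax classifier. The proof uses compactness and gives no rate, and the later extension in [2] also asserts finite termination. On Colored MNIST the loop ends after three iterations. This suggests that a few well-chosen domains might always stand in for the whole plausible set.

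We show that they cannot, and that the number required is governed by disjoint paths in the diagram. Lower bounds for related iterative methods [6] follow the trajectory of a particular algorithm. Ours apply to every collection of domains, so a better adversary, initialization or tie-breaking rule does not avoid them. Our results are the following.

- **Sections 2 & 3.** For deterministic classifiers, the setting of [1], we determine the logarithm of the number of domains up to constant factors for every unconfounded diagram (Thm. 1).
- **Section 4.** For randomized classifiers, we prove a lower bound with exponent $m-\Phi$ for every unconfounded diagram (Thm. 2). We match it when the shifted variables have the same stable parents (Thm. 3). With confounding, a single shifted bit can force an arbitrarily large exponent (Cor. 1).
- **Section 5.** We give a variant of CRO whose number of rounds does not depend on the size of the feature space (Thm. 4). We show that no method that certifies its answer with plausible domains does substantially better in general (Thm. 5).

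**Preliminaries.** A selection diagram consists of a causal diagram $\mathcal G$ over finite-valued variables $\mathbf V$ and, for each source $i$, the set $\Delta_i$ of variables whose mechanisms may differ between that source and the target. A *plausible domain* is the target distribution of some tuple of structural causal models compatible with the diagram and the sources. We write $\mathcal P$ for the set of plausible domains and work with exact distributions, that is, in the large-sample limit.

Except in Cor. 1 and Thm. 4, $\mathcal G$ has no bidirected edges. The variables in $\mathbf S=\bigcap_i\Delta_i$ are *shifted* and the others are *stable*. The conditional table of a stable variable can be read from a source, so $\mathcal P$ consists of the distributions

$$P_\theta(\mathbf v)=\prod_{V\notin\mathbf S}P(v\mid pa_V)\prod_{V\in\mathbf S}\theta_V(v\mid pa_V),$$

where the tables $\theta_V$ are arbitrary and may contain zeros.

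There are $m\ge1$ shifted variables, each with $q$ values, where $q\ge2$ is a power of two. Stable variables have arbitrary finite alphabets unless stated otherwise. Asymptotic statements fix the diagram and let $q\to\infty$. Paths are directed and may have length zero, and "disjoint" means vertex-disjoint. TV denotes total variation distance.

## 2 Certification through Synthetic Domains

In Colored MNIST, the diagram describes a few causal factors, and the classifier sees an image generated from them. We use the same format.

**Definition 1 (Task).** A *task* on a selection diagram consists of compatible source distributions over $\mathbf V$ and a kernel $\kappa(x,y\mid\mathbf v)$, shared by all domains. The kernel generates a finite-valued observation $X$ and a label $Y\in\{0,1\}$. The task is *positive* if the sources and the kernel have no zero entries. □

The kernel may copy variables, so this includes predicting a binary member of $\mathbf V$ from any of the others. Our upper bounds hold for all tasks. Our lower bounds use positive tasks with one source.

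A *randomized* classifier is a map $h:\Omega_X\to[0,1]$ giving the probability of predicting 1. It is *deterministic* if its values lie in $\{0,1\}$. For nonempty $\mathcal D\subseteq\mathcal P$, put

$$R_P(h)=\mathbb E_P|Y-h(X)|,\qquad R_{\mathcal D}(h)=\max_{P\in\mathcal D}R_P(h),\qquad R^\star=\min_hR_{\mathcal P}(h).$$

Thus $R_{\mathcal P}(h)$ is the worst-case risk. Minima range over all deterministic or all randomized classifiers, according to the setting.

CRO alternates between minimizing $R_{\mathcal D}$ and adding a worst-case domain for the minimizer $h$ to $\mathcal D$. It stops when $R_{\mathcal P}(h)\le R_{\mathcal D}(h)+\delta$.

**Definition 2 (Certificate).** A classifier $h$ is *$\delta$-fitted* to $\mathcal D$ if $R_{\mathcal D}(h)\le\min_gR_{\mathcal D}(g)+\delta$. The collection $\mathcal D$ is a *$\delta$-certificate* if $\min_gR_{\mathcal D}(g)\ge R^\star-\delta$. The *domain complexity* of a diagram is the size of the smallest $\delta$-certificate, maximized over tasks. □

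When CRO stops, its collection is a $\delta$-certificate. Domain complexity therefore bounds the number of rounds from below. Moreover, a minimax classifier is $\delta$-fitted to every $\delta$-certificate. To rule out small certificates, it suffices to show that every classifier fitted to a small collection is poor.

## 3 Flows for Deterministic Classifiers

We start with a task in which the robust classifier loses on every collection of moderate size.

**Example 1 (A color that depends on the content).** Let $U$ consist of $d$ stable fair bits, and let the shifted bit $C$ be a child of all of them. The classifier sees $X=(U,Z)$, where $(Z,Y)$ is drawn given $C$ as follows.

| $(Z,Y)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(2,0)$ | $(2,1)$ |
|---|---|---|---|---|---|
| $C=0$ | 0.6 | 0.3 | 0 | 0.1 | 0 |
| $C=1$ | 0.3 | 0 | 0.3 | 0.1 | 0.3 |

For each value of $U$, a deterministic classifier chooses a rule based on $Z$. The *safe rule* $\mathbb 1[Z=1]$ has errors $(0.3,0.3)$ under the two colors. The two *gambles* $\mathbb 1[Z=2]$ and $\mathbb 1[Z\ne0]$ have errors $(0.1,0.4)$ and $(0.4,0.1)$. Every other rule has error at least $0.6$ under some color.

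The minimax classifier uses the safe rule everywhere. However, choosing a random gamble for each value of $U$ gives risk close to $0.25$ on any fixed domain, except with probability $e^{-\Omega(2^d)}$. Training therefore prefers the gambles until the collection is doubly exponential in $d$. □

In a general diagram, the relevant quantity is how much stable randomness can reach a shifted mechanism.

**Definition 3 (Flow number).** The *flow number* $\gamma$ is the maximum, over $V\in\mathbf S$, of the largest number of disjoint paths from stable variables to parents of $V$. □

**Theorem 1 (Domain complexity for deterministic classifiers).** *Let every variable in $\mathbf V$ have $q$ values.*

*(a) Worst-case domains can always be chosen with deterministic shifted mechanisms. With this choice, CRO stops after collecting at most $q^{m|\mathbf V|q^\gamma}$ domains, even for $\delta=0$.*

*(b) There is a positive task on which every deterministic classifier that is $0.01$-fitted to fewer than $\exp(q^\gamma\log_2q/450)$ plausible domains has worst-case risk at least $R^\star+0.05$.*

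In words, the domain complexity for $\delta\le0.01$ is $2^{\Theta(q^\gamma\log q)}$, and CRO attains it. In Example 1, CRO needs at least $e^{2^d/450}$ rounds, while there are only $2^{3\cdot2^d}$ classifiers in total. The termination guarantee of [1] thus cannot be improved beyond a fixed power of the cost of exhaustive search. All proofs are in Appendix B.

## 4 Fans for Randomized Classifiers

From now on, classifiers are randomized. By the minimax theorem, some mixture of plausible domains has Bayes risk $R^\star$. This mixture need not be plausible, because mixing can correlate mechanisms that the diagram declares independent. The question becomes how many domains are needed to build it.

**Example 2 (The diamond).** Let $A,B,C,D\in\mathbb F_q$ all be shifted, with edges $A\to B\to D$ and $A\to C\to D$. Every distribution of these variables is a mixture of plausible point masses. Conditioning on $(C,D)$ leaves only the adjacent variables $A$ and $B$ random, so $q^2$ domains suffice.

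Conditioning on $C-A$ does better. Given this difference, $C$ is a function of its parent, and $D$ can recover all earlier variables from its own parents. Every such conditional distribution is plausible, so $q$ domains suffice. □

Here $C$ serves as a relay for $A$. The next definition measures how much relaying a diagram permits.

**Definition 4 (Fan number).** Let $H$ be the subgraph induced by $\mathbf S$. A *fan* is a sequence $j_1,\dots,j_k$ of vertices such that, for each $a$, there are $a-1$ disjoint paths in $H$ from $\{j_1,\dots,j_{a-1}\}$ to parents of $j_a$. The *fan number* $\Phi$ is the largest length of a fan. □

The fan number is at least the clique number of $H$ and at most one more than its maximum in-degree. The diamond has the fan $(A,B,D)$. The triangle-free graph with edges $A_i\to A_i'\to A_j$ for $1\le i<j\le k$ has $\Phi\ge k$.

**Definition 5 (Deceptive task).** Let $0<\varepsilon<1/2$. A task is *$(T,\varepsilon)$-deceptive* if both of the following hold:

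- Some deterministic classifier has worst-case risk at most $\varepsilon$.
- Every classifier that is $(\varepsilon^2/100)$-fitted to at most $T$ plausible domains has worst-case risk at least $1-\varepsilon$. □

Such a task has no $(\varepsilon^2/100)$-certificate of size at most $T$.

**Theorem 2 (Fan lower bound).** *For every diagram and every $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for all large $q$, some positive task is $(T,\varepsilon)$-deceptive with*

$$T=c\,\frac{q^{m-\Phi}}{(\ln q)^{m^2}}.$$

**Theorem 3 (Fan upper bound).** *Suppose that all shifted variables have the same set $\mathbf W$ of stable parents, and that $q>m^3$. Then every task has a $\delta$-certificate of size at most $\lceil q^{m-\Phi}/\delta\rceil$, for every $\delta>0$. If $\mathbf W=\emptyset$, it has a $0$-certificate of size at most $q^{m-\Phi}$.*

In words, these diagrams have a threshold at exponent $m-\Phi$. Above it, suitable domains certify the optimum. Below it, training can return a classifier that is almost always wrong in its worst case, although another is almost always right. Theorem 3 covers, for instance, style attributes that all depend on the label and interact through an arbitrary graph.

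Confounding allows a single shift to have the effect of many.

**Corollary 1 (One confounded bit).** *Let $C$ be binary and $W_1,\dots,W_d$ be $q$-valued. Take the edges $C\to W_i$ and $C\leftrightarrow W_i$ for all $i$, and one source with $\Delta_1=\{C\}$. For each $\varepsilon\in(0,1/2)$, some positive task is $(q^{d-1-o(1)},\varepsilon)$-deceptive.*

Without the bidirected edges, one domain is a $0$-certificate by Thm. 3.

## 5 Gradient CRO for Dimension-Free Certification

Let $\mathcal G$ now be arbitrary. Let $\mathbf B$ be the union of the c-components that meet every $\Delta_i$, and let $M$ be the number of joint values of $\mathbf B$. Without confounding, $\mathbf B=\mathbf S$ and $M=q^m$.

Let $Q(\mathbf v)$ be the product of the c-factors outside $\mathbf B$. These are the factors that the Neural-TR algorithm of [1] transports directly. Put $Q(x)=\sum_{\mathbf v,y}Q(\mathbf v)\kappa(x,y\mid\mathbf v)$.

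**Algorithm 1 (Gradient CRO).** Set $h_1\equiv1/2$ and $T=\lceil M/(4\delta^2)\rceil$. For $t=1,\dots,T$:

1. Find a worst-case domain $P_t$ for $h_t$.
2. For each $x$ with $Q(x)>0$, set
$$h_{t+1}(x)=\operatorname{clip}_{[0,1]}\Big(h_t(x)-\delta\,\frac{P_t(x,Y=0)-P_t(x,Y=1)}{Q(x)}\Big).$$

Return $\bar h=\frac1T\sum_{t\le T}h_t$ and $\mathcal D=\{P_1,\dots,P_T\}$.

**Theorem 4 (Dimension-free rate).** *The output satisfies $R_{\mathcal P}(\bar h)\le\min_gR_{\mathcal D}(g)+\delta$. Hence $\bar h$ is within $\delta$ of minimax, and $\mathcal D$ is a $\delta$-certificate.*

In Example 1 this replaces $2^{\Omega(2^d)}$ rounds by $\lceil1/(2\delta^2)\rceil$.

Theorem 4 does not use the saving from fans, and in general it cannot. Say that a diagram has *split contexts* if there are $r\ge2$ stable variables whose sets of shifted children partition $\mathbf S$ into nonempty blocks. This holds, for example, if $m\ge2$ and each shifted variable has a stable parent of its own.

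**Theorem 5 (Optimality of Gradient CRO).** *Consider an unconfounded diagram with split contexts, and let $M=q^m$.*

*(a) For each $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for all large $q$, some positive task is $(cM/\ln^2q,\ \varepsilon)$-deceptive.*

*(b) There is an absolute constant $c_0>0$ such that, for all $q$ and all $0<\delta\le c_0/\ln^2M$, some positive task has no $\delta$-certificate with fewer than*

$$\frac{c_0M}{\delta^2\ln(M/\delta)}$$

*domains.*

## 6 Conclusion

For unconfounded diagrams and a fixed tolerance $0<\delta\le0.002$, the domain complexity is as follows.

| Classifiers | Diagram | Domain complexity |
|---|---|---|
| Deterministic | Any, with all alphabets of size $q$ | $2^{\Theta(q^\gamma\log q)}$ |
| Randomized | Common stable parents | $q^{m-\Phi+o(1)}$ |
| Randomized | Split contexts | $q^{m+o(1)}$ |
| Randomized | Any | Between the previous two rows |

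The fast convergence of CRO on Colored MNIST is consistent with its diagram, which has one shifted variable with a small parent space. Randomizing the classifier removes the dependence on that parent space. The exponential dependence on $m-\Phi$ remains for every method that certifies its answer with plausible domains.

## References

[1] K. Jalaldoust, A. Bellot, E. Bareinboim. Partial transportability for domain generalization. NeurIPS 2024. arXiv:2503.23605.

[2] K. Jalaldoust, E. Bareinboim. Abduction–deduction entanglement: domain generalization via representation transplants. arXiv:2605.25156, 2026.

[3] J. Pearl, E. Bareinboim. Transportability of causal and statistical relations: a formal approach. AAAI 2011.

[4] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR 2020.

[5] A. Mutapcic, S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optim. Methods Softw.*, 2009.

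[6] B. H. Zhang, T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.

[7] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR 2021.

[8] B. Wang, C. Lyle, M. Kwiatkowska. Provable guarantees on the robustness of decision rules to causal interventions. arXiv:2105.09108, 2021.

[9] G. Montúfar. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 2013. arXiv:1008.0204.

[10] H. W. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.

[11] R. Ahlswede, N. Cai, S.-Y. R. Li, R. Yeung. Network information flow. *IEEE Trans. Inf. Theory*, 2000.

[12] R. Koetter, M. Médard. An algebraic approach to network coding. *IEEE/ACM Trans. Netw.*, 2003.

[13] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.

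[14] A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.

[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[16] A. Ben-Tal, E. Hazan, T. Koren, S. Mannor. Oracle-based robust optimization via online learning. *Oper. Res.*, 2015.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[18] J. Tian, J. Pearl. A general identification condition for causal effects. AAAI 2002.

# Appendix

## A Extended Related Work

**Iterative robust optimization.** CRO is a cutting-set method [5]. Zhang and Sandholm [6] prove exponential lower bounds for the related double oracle algorithm on specific games. Rosenfeld et al. [7] show that invariant risk minimization can fail when the number of environments is at most the number of spurious features. Wang et al. [8] study the worst-case evaluation of a fixed classifier and note that deterministic interventions attain it.

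**Mixture decompositions.** The closest predecessor of Thms. 2 and 3 is Montúfar's theorem [9]: for prime powers $q$, exactly $q^{m-1}$ product distributions are needed to represent every distribution of $m$ variables. This is the edgeless case, with exact representation. At the other extreme, the complete graph corresponds to Kuhn's theorem on perfect recall [10]. The fan number interpolates between the two, and our lower bound survives approximation.

**Techniques.** The proof of Thm. 3 follows Montúfar in covering the space by sets on which every distribution belongs to the model. We construct these sets by network coding [11], using the determinant argument of [12]. The first two steps of Lemma 2 are the flat-source argument of [13]. The random gambles in Thm. 1 are a finite form of purification [14]. Algorithm 1 is online gradient descent [15] in a norm supplied by the transportable factors, and the use of online learning for robust optimization is standard [16]. Theorem 5 uses the rectangle property of communication protocols, and part (a) uses an information argument in the style of [17].

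## B Proofs

We use Menger's theorem in the following form: the largest number of disjoint paths from $A$ to $B$ equals the smallest size of a vertex set meeting all paths from $A$ to $B$. We also use the minimax theorem and the inequalities of Hoeffding, Chernoff and Bernstein.

**Positivity.** The unconfounded constructions specify the stable tables directly, and these may contain zeros. To obtain a positive task, mix each stable table and the kernel with the uniform distribution at weight $\xi/(|\mathbf V|+1)$. Let the source use uniform shifted tables.

For each $\theta$, the old and new processes can be coupled to agree with probability at least $1-\xi$, so every risk changes by at most $\xi$. We call any change with this effect a *$\xi$-perturbation*. A $\delta$-fitted classifier of the perturbed task is $(\delta+2\xi)$-fitted in the original, and the same holds for certificates.

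### B.1 Proof of Theorem 1

**(a)** Risk is multilinear in the rows of $\theta$, so deterministic tables attain its maximum. Fix such tables and $V\in\mathbf S$. By Menger's theorem, a set $K$ of at most $\gamma$ vertices meets every path from a stable variable to $Pa_V$.

Suppose that $K$ meets all paths from stable variables to some vertex outside $K$. That vertex is shifted, and $K$ also meets all paths from stable variables to its parents. By induction in topological order, $Pa_V$ is a deterministic function of the variables in $K$.

Hence at most $q^\gamma$ pairs $(pa_V,v)$ have positive probability. There are at most $q^{|\mathbf V|q^\gamma}$ possibilities for this set of pairs, and the $m$ sets together determine $P_\theta$. If CRO finds a worst-case domain already in its collection, it stops. This proves (a).

**(b)** Choose $A\in\mathbf S$ with $\gamma$ disjoint paths from stable variables to its parents. Shorten the paths so that only their first vertices are stable, and let $U$ be the vector of these first vertices. Make all stable variables independent and uniform.

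The kernel draws a uniform index $J\in\{1,\dots,\log_2q\}$ and lets $C$ be bit $J$ of $A$. It draws $(Z,Y)$ from the table in Example 1 and outputs $X=(U,J,Z)$. In every domain, $(U,J)$ is uniform on $n=q^\gamma\log_2q$ *cells*.

By copying $U$ along the paths, a plausible domain can make $A$ any function of $U$. It can therefore select the worse color in every cell. Thus $R^\star=0.3$, and a classifier $h$ that uses the safe rule in a fraction $f$ of the cells has $R_{\mathcal P}(h)\ge0.4-0.1f$.

Obtain $h'$ from $h$ by replacing each safe rule with an independent, uniformly chosen gamble. Fix a domain $P$. The change in conditional risk in each such cell has mean $-0.05$ and lies in $[-0.2,0.1]$. Hoeffding's inequality gives

$$\Pr\big[R_P(h')>R_P(h)-0.05f+0.01\big]\le e^{-n/450}.$$

If $|\mathcal D|<e^{n/450}$, some deterministic $h'$ therefore satisfies $R_{\mathcal D}(h')\le R_{\mathcal D}(h)-0.05f+0.01$. If $h$ is $0.012$-fitted, this forces $f\le0.44$, and so $R_{\mathcal P}(h)\ge0.356$. A $0.001$-perturbation proves the claim. ∎

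### B.2 Proof of Theorem 2

We first reduce deceptiveness to finding a distribution that each plausible domain covers only in a small part.

**Lemma 1.** *Fix the sources and a set $\mathbf Z\subseteq\mathbf V$, and let $\eta=\varepsilon^2/100$. Let $\mu$ be a distribution of $\mathbf Z$ with support $\Sigma$. Suppose that:*

1. *$\mu$ is within total variation $\eta$ of a mixture of plausible distributions of $\mathbf Z$;*
2. *each $P\in\mathcal P$ has a set $\mathsf C_P$, called its core, with $\mu(\mathsf C_P)\le\rho$ and $P(\Sigma\setminus\mathsf C_P)\le\eta$.*

*Then there is a kernel for which the task and all its $\eta$-perturbations are $(\eta/\rho,\varepsilon)$-deceptive.*

*Proof.* Draw $Y\sim\mathrm{Bern}(\pi)$ independently of $\mathbf V$. Output $X=\mathbf Z$ if $Y=0$, and an independent draw from $\mu$ if $Y=1$. Then

$$R_P(h)=(1-\pi)\,\mathbb E_Ph(\mathbf Z)+\pi(1-\mathbb E_\mu h).\tag{1}$$

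Take $\pi=\varepsilon/2$. The classifier $h\equiv0$ has risk at most $\pi+\eta\le\varepsilon$, even after perturbation.

Let $|\mathcal D|\le\eta/\rho$ and $E=\Sigma\setminus\bigcup_{P\in\mathcal D}\mathsf C_P$. Then $\mu(E)\ge1-\eta$, and $P(E)\le\eta$ for all $P\in\mathcal D$. So $R_{\mathcal D}(\mathbb 1_E)\le\eta$.

A classifier $h$ that is $\eta$-fitted after perturbation is $3\eta$-fitted before it. By (1), $\pi(1-\mathbb E_\mu h)\le4\eta$, that is, $\mathbb E_\mu h\ge1-0.08\varepsilon$. By condition 1, its worst-case risk after perturbation is at least

$$(1-\pi)(1-0.08\varepsilon-\eta)-\eta\ge1-\varepsilon.\qquad∎$$

The same proof applies when $h$ is fitted to any weighted average of the risks in $\mathcal D$.

**Lemma 2.** *Fix a directed acyclic graph $H$ on $m$ vertices with fan number $\Phi$, and $\eta\in(0,1)$. For all large $q$ there is $\Sigma\subseteq[q]^m$ of size $\Omega(q^m)$ with the following property. Every distribution $P$ that factorizes along $H$ has a set $\mathsf C_P$ with*

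$$P(\Sigma\setminus\mathsf C_P)\le\eta,\qquad|\mathsf C_P|=O\big(q^\Phi(\ln q)^{m^2}\big).$$

*The implied constants depend only on $m$ and $\eta$.*

*Proof.* Number the vertices topologically. Put $p=\eta/(2m)$ and $L=\lceil20m\ln q/p\rceil$.

**Step 1: a random set.** For each $i$, form $\Sigma_i\subseteq[q]^i$ by including each element independently with probability $p$. Let $\Sigma=\{v:v_{\le i}\in\Sigma_i\text{ for all }i\}$. We require that

$$|\Sigma_i\cap(A\times B)|\le2pL^2\tag{2}$$

for all $i$ and all $A\subseteq[q]^{i-1}$, $B\subseteq[q]$ with $|A|,|B|\le L$.

By Chernoff's inequality and a union bound, (2) fails with probability at most $mq^{4mL}e^{-pL^2/3}=o(1)$. The variable $|\Sigma|/q^m$ lies in $[0,1]$ and has mean $p^m$, so it is at least $p^m/2$ with probability at least $p^m/2$. Fix sets satisfying both conditions.

**Step 2: the core.** At a point $v$ in the support of $P$, call vertex $i$

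- *active* if $P(v_i\mid v_{pa(i)})\le1/L$;
- *blind* if $P(v_{<i}\mid v_{pa(i)})\le1/L$.

Let $\mathsf C_P$ consist of the points in the support at which no vertex is both active and blind.

Given $v_{pa(i)}$, the variables $V_{<i}$ and $V_i$ are independent. Restrict each of their conditional distributions to its atoms of mass at most $1/L$. Each restricted vector has entries in $[0,1/L]$ and sum at most 1, so it is a convex combination of vectors $\mathbb 1_A/L$ with $|A|\le L$. By (2), the probability that $V_{\le i}\in\Sigma_i$ and that $i$ is both active and blind is at most $2p$. Summing over $i$ gives $P(\Sigma\setminus\mathsf C_P)\le\eta$.

**Step 3: counting through cuts.** Let $\mathsf C_I$ be the set of core points whose active vertices are exactly $I$. It suffices to show that $|\mathsf C_I|\le q^\Phi L^{m^2}$ for each of the $2^m$ sets $I$. Within $\mathsf C_I$:

- if $i\notin I$, then $v_{pa(i)}$ leaves at most $L$ choices for $v_i$;
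- if $i\in I$, then $v_{pa(i)}$ leaves at most $L$ choices for $v_{<i}$.

If $I$ is empty, $|\mathsf C_I|\le L^m$. Otherwise write $I=\{i_1<\dots<i_k\}$, and let $n_a$ be the number of distinct prefixes $v_{<i_a}$ in $\mathsf C_I$. These numbers are nondecreasing, and $n_1\le L^{i_1-1}$.

For $a<b$, let $c(a,b)$ be the smallest size of a vertex set meeting all paths from $\{i_a,\dots,i_{b-1}\}$ to $pa(i_b)$. We claim that

$$n_b\le n_a\,q^{c(a,b)}L^m.\tag{3}$$

Take such a smallest set $K$, and fix $v_{<i_a}$ and $v_K$. Let $N$ be the set of vertices in $[i_a,i_b)$ that have a path to $pa(i_b)$ avoiding $K$. No vertex of $N$ is active. Every parent of a vertex in $N\cup\{i_b\}$ lies in $N\cup K\cup[1,i_a)$. Going through $N$ in order therefore leaves at most $L^{|N|}$ choices for $v_N$, and each determines $v_{pa(i_b)}$. Each of these leaves at most $L$ choices for $v_{<i_b}$. This proves (3).

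Form an auxiliary digraph on $\{1,\dots,k\}$ in which the arc $a\to b$ has length $c(a,b)$ if $a<b$, and length zero if $a>b$. Let $d(b)$ be the distance from 1 to $b$. Follow a shortest simple path to $k$, using (3) on forward arcs and monotonicity on backward arcs. This gives $n_k\le n_1q^{d(k)}L^{m(k-1)}$, and hence

$$|\mathsf C_I|\le n_k\,qL^{m-i_k}\le q^{d(k)+1}L^{m^2}.$$

**Step 4: extracting a fan.** It remains to show that $d(k)+1\le\Phi$. The distances are integers, and $0\le d(a+1)-d(a)\le c(a,a+1)\le1$. Define

$$F=\{i_a:a<k,\ d(a+1)>d(a)\}\cup\{i_k\}.$$

Then $|F|=d(k)+1$, and the set $F_b=F\cap[1,i_b)$ has size $d(b)$.

We prove by induction on $b$ that any set $K$ meeting all paths from $F_b$ to $pa(i_b)$ has at least $d(b)$ vertices before $i_b$. The case $b=1$ is trivial. If $K$ meets all paths from $\{i_1,\dots,i_{b-1}\}$ to $pa(i_b)$, it has at least $c(1,b)\ge d(b)$ such vertices.

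Otherwise, let $a<b$ be largest such that $i_a$ has a path to $pa(i_b)$ avoiding $K$. Then $i_a\notin F$, so $d(a+1)=d(a)$. We count the vertices of $K$ on either side of $i_a$.

- $K$ meets every path from $F_a$ to $pa(i_a)$, since a path avoiding $K$ could be continued through $i_a$ to $pa(i_b)$. By induction, $K$ has at least $d(a)$ vertices before $i_a$.
- $K$ has at least $d(b)-d(a+1)$ vertices strictly between $i_a$ and $i_b$. This is trivial if $a+1=b$. Otherwise, the maximality of $a$ gives at least $c(a+1,b)\ge d(b)-d(a+1)$ such vertices.

The two counts add up to $d(b)$, which completes the induction. By Menger's theorem, $F$ in increasing order is a fan. ∎

To prove Thm. 2, make the stable variables constant. Every plausible distribution of $\mathbf S$ then factorizes along $H$, and every point mass is plausible. Apply Lemma 1 with $\mathbf Z=\mathbf S$ and $\mu$ uniform on the set $\Sigma$ of Lemma 2. Here $\rho=O(q^{\Phi-m}(\ln q)^{m^2})$, and an $\eta$-perturbation makes the task positive. ∎

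### B.3 Proof of Theorem 3

Identify the alphabet with $\mathbb F_q$, number $H$ topologically, and let $F$ be a fan of length $\Phi$. For coefficients $\lambda_{ik}$, define

$$z_i(v)=v_i-\sum_{k\in pa(i)}\lambda_{ik}v_k\qquad(i\notin F),$$

with parents taken in $H$. The map $z$ has $q^{m-\Phi}$ fibers. On a fiber, each $v_i$ is an affine function of the coordinates in $F\cap[1,i]$. Its linear coefficients are polynomials in $\lambda$ of degree less than $m$, and they do not depend on the fiber.

For $j\in F$, take disjoint paths from $F\cap[1,j)$ to $pa(j)$. Let $D_j(\lambda)$ be the determinant of the linear map from the values at their starts to the values at their ends. Every member of $F\cap[1,j)$ starts its own path, so no other vertex of these paths lies in $F$. Setting $\lambda=1$ on the path edges and $0$ elsewhere makes this map the identity.

Thus $\prod_jD_j$ is a nonzero polynomial of degree less than $m^3<q$. Fix $\lambda$ over $\mathbb F_q$ at which it does not vanish.

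On each fiber, a vertex outside $F$ is a function of its parents. For $j\in F$, the parents determine the earlier coordinates in $F$, and hence all of $v_{<j}$. So every distribution supported on a fiber satisfies $P(v_i\mid v_{<i})=P(v_i\mid v_{pa(i)})$ for all $i$. That is, it factorizes along $H$.

By the minimax theorem, some mixture $\nu$ of plausible domains has $\min_hR_\nu(h)=R^\star$. It has the form $\nu(\mathbf v)=Q(\mathbf v)\bar\theta(\mathbf s\mid\mathbf w)$, where $Q$ is the product of the stable tables and $\bar\theta(\cdot\mid\mathbf w)$ is a distribution. If $\mathbf W=\emptyset$, conditioning $\bar\theta$ on the fibers writes $\nu$ as a mixture of at most $q^{m-\Phi}$ plausible domains. These form a $0$-certificate.

In general, let $T=\lceil q^{m-\Phi}/\delta\rceil$, and let $a_z(\mathbf w)$ be the mass of fiber $z$ under $\bar\theta(\cdot\mid\mathbf w)$. For each $\mathbf w$, assign the conditional distribution on fiber $z$ to $\lfloor Ta_z(\mathbf w)\rfloor$ of the indices $1,\dots,T$. Assign a point mass to each remaining index. Let $P_t$ use, at each $\mathbf w$, the distribution assigned to $t$. This domain is plausible because every shifted variable has all of $\mathbf W$ as parents.

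For each $\mathbf w$, the average of the assigned distributions is within total variation $q^{m-\Phi}/T\le\delta$ of $\bar\theta(\cdot\mid\mathbf w)$. Summing $Q$ over the variables outside $\mathbf S\cup\mathbf W$ gives $P(\mathbf w\mid do(\mathbf s))$. This does not depend on $\mathbf s$, because by acyclicity no member of $\mathbf W$ descends from $\mathbf S$. Hence $\frac1T\sum_tP_t$ is within total variation $\delta$ of $\nu$, and its Bayes risk is at least $R^\star-\delta$. So $\{P_1,\dots,P_T\}$ is a $\delta$-certificate. ∎

### B.4 Proof of Corollary 1

Let $\eta=\varepsilon^2/100$. Let the confounder of $C$ and $W_i$ be $(N_i,E_i)$, where $N_i$ is uniform on $[q]$, $E_i\sim\mathrm{Bern}(\eta/d)$, and all these variables are independent. For $a\in[q]^d$, set $W_i=a_i$ if $C=1$ and $E_i=0$, and set $W_i=N_i$ otherwise.

In the source, let $C=\prod_iE_i$. Then $W_i=N_i$ always, so the source distribution is positive and does not depend on $a$. In the target with $C\equiv1$, we have $\mathbf W=a$ with probability at least $1-\eta$. Thus every distribution of $\mathbf W$ satisfies condition 1 of Lemma 1.

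In any compatible model, the $W_i$ are independent under $do(C=c)$, because they share no exogenous variables. Also $P(c,\mathbf w)\le P(\mathbf w\mid do(c))$. Every plausible distribution of $\mathbf W$ is therefore bounded by a sum of two product distributions.

Apply Lemma 2 to the edgeless graph on $d$ vertices, for which $\Phi=1$, with $\eta/2$ in place of $\eta$. Let $\mu$ be uniform on $\Sigma$. The union of the cores of the two product distributions satisfies condition 2 with $\rho=q^{1-d+o(1)}$. Lemma 1 and a perturbation of the kernel finish the proof. ∎

### B.5 Proof of Theorem 4

Tian and Pearl [18] show that the observed distribution is the product of the factors $P(\mathbf a\mid do(\mathbf v\setminus\mathbf a))$ over the c-components $\mathbf A$. Each factor depends only on the mechanisms of $\mathbf A$ and is identified from a positive observational distribution.

Every c-component outside $\mathbf B$ is shared with some source. So $Q(\mathbf v)=P(\mathbf v\setminus\mathbf b\mid do(\mathbf b))$ is the same in all plausible domains. The remaining factors are at most 1. Consequently $P(x)\le Q(x)$ for all $P\in\mathcal P$, and $\sum_xQ(x)=M$.

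Use the norm $\|g\|^2=\sum_xQ(x)g(x)^2$. The gradient of the affine function $R_{P_t}$ in this norm is $u_t(x)=(P_t(x,0)-P_t(x,1))/Q(x)$, and

$$\|u_t\|^2\le\sum_x\frac{P_t(x)^2}{Q(x)}\le1.$$

Clipping does not increase the distance to any classifier $g$. Hence

$$\|h_{t+1}-g\|^2\le\|h_t-g\|^2-2\delta\big(R_{P_t}(h_t)-R_{P_t}(g)\big)+\delta^2.$$

Sum over $t$ and use $\|h_1-g\|^2\le M/4$. Since $R_{\mathcal P}$ is convex and $P_t$ is a worst case for $h_t$,

$$R_{\mathcal P}(\bar h)\le\frac1T\sum_tR_{P_t}(h_t)\le R_{\mathcal D}(g)+\frac M{8\delta T}+\frac\delta2\le R_{\mathcal D}(g)+\delta.\qquad∎$$

### B.6 Proof of Theorem 5

Let $W_1,\dots,W_r$ be the stable variables that split $\mathbf S$ into blocks $\mathbf S_1,\dots,\mathbf S_r$. Block $i$ has $q_i\ge q$ joint values, and $\prod_iq_i=M$.

Let $W_i=(W_{i,1},\dots,W_{i,n})$ be a list of $n$ uniform values of $\mathbf S_i$, with all entries of all lists independent. Make the other stable variables constant. For each $t$, the domain in which $\mathbf S_i=W_{i,t}$ for all $i$ is plausible. Let $\mu$ be the average of these $n$ domains, as a distribution of $\mathbf Z=(W_1,\dots,W_r,\mathbf S)$. Its support is

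$$\Sigma=\{(w,\mathbf s):w_{\cdot,t}=\mathbf s\text{ for some }t\}.$$

Each shifted table involves only one list. So in every plausible domain, **the lists are independent given $\mathbf S$**.

**(a)** Put $\eta=\varepsilon^2/100$ and

$$n=\lfloor\eta e^{-2r}M/3\rfloor,\qquad\ell=\ln(3M/\eta),\qquad\tau=\eta/(3r\ell).$$

For large $q$ we have $\tau>e^2/q$. Fix $P\in\mathcal P$. The values $\mathbf s$ with $P(\mathbf s)<e^{-\ell}$ have total probability at most $\eta/3$. For these values set $J(\mathbf s)=\emptyset$.

For any other $\mathbf s$, put $p_{i,t}=P(W_{i,t}=\mathbf s_i\mid\mathbf s)$. The conditional distribution of $W_i$ has density at most $e^\ell$ with respect to the uniform distribution, so its relative entropy is at most $\ell$. Superadditivity with respect to a product measure and data processing give

$$\sum_t\mathrm{KL}\big(\mathrm{Bern}(p_{i,t})\,\|\,\mathrm{Bern}(1/q_i)\big)\le\ell.$$

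Call $(i,t)$ *heavy* if $p_{i,t}\ge e^2/q_i$. Each summand is nonnegative and at least $p_{i,t}\ln(q_ip_{i,t})-p_{i,t}$. Hence the sum of $p_{i,t}$ over all heavy pairs is at most $r\ell$.

Let $J(\mathbf s)=\{t:\max_ip_{i,t}\ge\tau\}$. Then $|J(\mathbf s)|\le r\ell/\tau=O(\ln^2q)$. Define

$$\mathsf C_P=\{(w,\mathbf s):w_{\cdot,t}=\mathbf s\text{ for some }t\in J(\mathbf s)\}.$$

Consider $t\notin J(\mathbf s)$. If no pair $(i,t)$ is heavy, then $\prod_ip_{i,t}\le e^{2r}/M$. If $(i,t)$ is heavy, then the product is at most $\tau p_{i,t}$, because $r\ge2$. By conditional independence,

$$P(\Sigma\setminus\mathsf C_P)\le\eta/3+ne^{2r}/M+\tau r\ell\le\eta.$$

Finally, for every $\mathbf s$ and $t$,

$$\mu(\mathbf S=\mathbf s,\ W_{\cdot,t}=\mathbf s)\le\frac1M\Big(\frac1n+\frac1M\Big)\le\frac2{Mn}.$$

So $\mu(\mathsf C_P)=O(\ln^2q/M)$, and Lemma 1 applies.

**(b)** Put

$$n=\Big\lfloor\frac{10^{-7}M}{\delta^2\ln(M/\delta)}\Big\rfloor,\qquad\ell=10\ln n\le20\ln(M/\delta).$$

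Under the hypothesis on $\delta$, the quantity $\delta^2\ln^3(M/\delta)$ tends to zero with $c_0$, uniformly in $M\ge4$. For small enough $c_0$ we therefore have $\ell\ge3$ and $n\ge M\ell^2$.

Use the task (1) with $\pi=1/2$. Then $R^\star=1/2$, and a mixture $\nu$ has Bayes risk $(1-\mathrm{TV}(\mu,\nu))/2$. We show that $\mathrm{TV}(\mu,\nu)>4\delta$ whenever $\nu$ is a mixture of a collection $\mathcal D$ with $|\mathcal D|\le n/2$. By the minimax theorem, such a collection is not a $2\delta$-certificate. A $(\delta/2)$-perturbation then proves (b).

*A test function.* For each $\mathbf s$, define

$$u_t=\mathbb 1[W_{1,t}=\mathbf s_1],\qquad v_t=\prod_{i>1}\mathbb 1[W_{i,t}=\mathbf s_i].$$

For uniform lists these are independent Bernoulli variables with means $\alpha=1/q_1$ and $\beta=q_1/M$, both at most $1/2$. Let $\tilde u=u-\alpha\mathbf 1$ and $\tilde v=v-\beta\mathbf 1$.

Let $\Pi_{\mathbf s}$ be the orthogonal projection onto the orthogonal complement of the vectors $\mathbb E_P[\tilde u\mid\mathbf S=\mathbf s]$, for $P\in\mathcal D$ with $P(\mathbf s)>0$. Its trace is at least $n/2$. Set $\phi(w,\mathbf s)=\tilde u^\top\Pi_{\mathbf s}\tilde v$, so that $|\phi|\le n$.

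Conditional independence gives $\mathbb E_P\phi=0$ for each $P\in\mathcal D$, and hence $\mathbb E_\nu\phi=0$. On the other hand, $\mu(\mathbf s\mid w)=\frac1n\sum_tu_tv_t$, so

$$\mathbb E_\mu\phi=\sum_{\mathbf s}\frac{\operatorname{tr}\Pi_{\mathbf s}}n\,\alpha(1-\alpha)\beta(1-\beta)\ge\frac18.$$

*Its typical size.* Fix $\mathbf s$, draw the lists uniformly, and put $z=\Pi_{\mathbf s}\tilde u$. The rows of a projection have norm at most 1. By Hoeffding's inequality, $\|z\|_\infty\le\sqrt\ell$ except with probability $2ne^{-2\ell}$. By Chernoff's inequality, $\sum_tu_t\le2n\alpha$ except with probability $e^{-n\alpha/3}\le e^{-\ell}$. In that case $\|z\|_2^2\le\|\tilde u\|_2^2\le3n\alpha$.

Given such a $z$, the sum $\phi=\sum_tz_t\tilde v_t$ has independent centered terms bounded by $\sqrt\ell$, and its variance is at most $3n/M$. By Bernstein's inequality, except with probability $2e^{-\ell}$,

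$$|\phi|\le\sqrt{6n\ell/M}+\tfrac23\ell^{3/2}\le B,\qquad\text{where }B=4\sqrt{n\ell/M}.$$

The total exceptional probability is at most $5n^{-10}$.

*Conclusion.* The lists are uniform under both $\mu$ and $\nu$. Summing over $\mathbf s$, each of them gives the event $|\phi|>B$ probability at most $5Mn^{-10}$. Therefore

$$\frac18\le\mathbb E_\mu\phi-\mathbb E_\nu\phi\le2B\,\mathrm{TV}(\mu,\nu)+10Mn^{-9}\le2B\,\mathrm{TV}(\mu,\nu)+\frac1{16}.$$

Since $n\ell/M\le2\cdot10^{-6}/\delta^2$, we obtain $\mathrm{TV}(\mu,\nu)\ge1/(32B)>4\delta$. ∎

## C Limitations

The bounds are worst-case over tasks on a diagram, so a particular image model may need far fewer domains. They count domains and do not account for the samples or computation needed to find each one. Fitting is over all classifiers, as in Theorem 3 of [1], and a restricted hypothesis class may behave differently. A certificate guarantees that a minimax classifier is fitted to it, but other fitted classifiers may be worse.

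For unconfounded diagrams with neither common stable parents nor split contexts, we locate the randomized exponent only within $[m-\Phi,m]$. Its exact value there, and in general confounded diagrams, remains open.
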